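# A Converse Theorem for Primal–Dual Selection of Generalized Nash Equilibrium among Four or More Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuo, Kume and Yamada select an equilibrium of a monotone game with shared constraints by means of a second, upper-level game. Their primal–dual hybrid steepest descent method approaches the solution set for every admissible lower-level game if the upper-level operator is Lipschitzian and paramonotone. We show how far paramonotonicity can be relaxed when there are at least four players.

Suppose that, at one point where the operator is nonzero and differentiable, its Jacobian is neither symmetric nor positive semidefinite on the hyperplane orthogonal to its value. We construct a zero-sum lower-level game for which the selected equilibrium is unique. For all sufficiently small stepsizes and an open set of initial points, the iterates and all their averages stay away from it. The cause is the multiplier of the shared constraint, and the same game defeats a class of Fejér-type primal–dual methods.

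For an affine operator with a nonsymmetric matrix of rank at least three, it follows that the averaged iterates succeed on every admissible lower-level game exactly when the operator is monotone. In selection by cycles, convergence for all such games survives a positive rescaling of the players' costs exactly when all scale factors are equal.

## 1 Introduction

Nash's equilibrium concept [14] was studied for games with shared convex constraints by Rosen [16]. For such games one usually computes a *variational generalized Nash equilibrium* (v-GNE), at which all players face a common multiplier. A monotone game can have a continuum of these equilibria, so one of them must be selected. Benenati, Ananduta and Grammatico [4] minimize a convex function over the equilibrium set. Matsuo, Kume and Yamada [13] let every player supply a criterion, which leads to the following problem.

**Problem 1.1 (Upper-level v-GNE problem [13]).** Player $i\in\{1,\dots,m\}$ chooses $x_i$ in a nonzero Euclidean space $\mathcal H_i$. Put $\mathcal H=\prod_i\mathcal H_i$. The player has a lower-level cost $f_i$ and an upper-level cost $\mathfrak f_i$ on $\mathcal H$, both convex and differentiable in $x_i$. Set
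$$G=(\nabla_i f_i)_i,\qquad F=(\nabla_i\mathfrak f_i)_i,\qquad \mathfrak C=\{x\in C\mid Lx\in D\}.$$
Here $C=\prod_iC_i\subset\mathcal H$ and $D\subset\mathcal G$ are closed and convex, $\mathcal G$ is a Euclidean space, and $L:\mathcal H\to\mathcal G$ is linear. The set of v-GNE is
$$V=\{x\in\mathfrak C\mid(\forall y\in\mathfrak C)\ \langle G(x),y-x\rangle\ge0\}.$$
Find a point of
$$V^{\rm u}=\{x\in V\mid(\forall y\in V)\ \langle F(x),y-x\rangle\ge0\}.$$

Throughout, $F$ is $\kappa$-Lipschitzian. We assume no monotonicity of $F$ unless we say so.

On $Z=\mathcal H\times\mathcal G$, define $Q(x,u)=x$ and
$$A(x,u)=(G(x)+L^*u,-Lx),\qquad B(x,u)=N_C(x)\times N_D^{-1}(u).$$
The set $K=\operatorname{zer}(A+B)$ consists of the equilibria paired with their multipliers. We call the lower-level game *admissible* if it meets the requirements of [13]:

- $G$ is monotone and $\kappa_G$-Lipschitzian;
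- $N_{\mathfrak C}=N_C+L^*\circ N_D\circ L$;
- $K$ is nonempty and bounded.

Choose $0<\gamma<1/(\kappa_G+\|L\|)$, $\alpha\in(0,1)$, and $r>0$ with $K\subset\overline B(0;r)$. Put
$$T_{\rm FBF}=(\mathrm{Id}-\gamma A)(\mathrm{Id}+\gamma B)^{-1}(\mathrm{Id}-\gamma A)+\gamma A,\qquad T=P_{\overline B(0;r)}\bigl((1-\alpha)\mathrm{Id}+\alpha T_{\rm FBF}\bigr).$$
With $\widetilde F=Q^*FQ$, the algorithm of [13] is the hybrid steepest descent method [18]
$$\xi_{n+1}=T\xi_n-\lambda_{n+1}\widetilde F(T\xi_n),\qquad \xi_n=(x_n,u_n),\tag{1}$$
where
$$\lambda_n\ge0,\qquad\lambda_n\to0,\qquad t_n:=\sum_{j=1}^n\lambda_j\to\infty.\tag{2}$$

**Fact 1.2 ([13, Prop. 3.2 and Thm. 3.6]).** Let the lower-level game be admissible.

(i) $K$ is compact and convex, and $Q(K)=V$. The map $T$ is continuous with $\operatorname{Fix}T=K$. It is *attracting*, that is, $\|T\xi-\zeta\|<\|\xi-\zeta\|$ for $\xi\notin K$ and $\zeta\in K$. These properties do not involve $F$.

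(ii) If $F$ is paramonotone, then (1) and (2) give $d(x_n,V^{\rm u})\to0$.

The hypothesis in (ii) concerns $F$ alone. This matters because the upper-level costs are meant to be designed independently of the lower-level game [13, Rem. 1.5(iii)].

**Definition 1.3 (Reliability).** The operator $F$ is *reliable* if (1) gives $d(x_n,V^{\rm u})\to0$ for every admissible lower-level game, all $\gamma,\alpha,r$ as above, all stepsizes satisfying (2), and every $\xi_0$. It is *reliable in the mean* if the same holds with $x_n$ replaced by
$$\bar x_n=\frac1{t_n}\sum_{j=0}^{n-1}\lambda_{j+1}x_j.$$

Which operators are reliable? The question arises as soon as players choose their own units. Multiplying $\mathfrak f_i$ by a positive number leaves the preferences of player $i$ unchanged, but it can destroy the monotonicity of $F$.

Earlier work gives sufficient conditions and individual examples. Lampariello, Priori and Sagratella [12] use averaging to treat a merely monotone upper level. They also give a monotone instance on which their unaveraged iterates circle the solution. The recent methods of [5, 9] assume monotonicity at both levels. Holding and Lestas [10, Exm. 26] show that a convex constraint can make a convergent saddle flow oscillate. We know of no earlier general necessary condition on a given upper-level operator.

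In this paper we prove such a condition for $m\ge4$ (Theorem 3.4). If $F$ is reliable in either sense, then at every differentiability point with $F(x)\ne0$ its Jacobian is symmetric or positive semidefinite on $F(x)^\perp$. Two exact characterizations follow, also for $m\ge4$ (Theorem 3.7):

- An affine $F$ with a nonsymmetric matrix of rank at least three is reliable in the mean if and only if it is monotone.
- If $F$ is real-analytic and is not a gradient, then all the operators $F+q$, $q\in\mathcal H$, are reliable in the mean if and only if $F$ is monotone.

The proof uses multipliers that vary along $V$. Such multipliers also occur in the test problems of Bemporad and Tatarenko [2, Sec. 6.2]. They make $K$ a tilted copy of $V$, so a primal–dual method descends along $V$ in a metric dictated by the lower-level game. It is classical that a matrix which is stable in every metric must have a semidefinite symmetric part [1, 15]. We show that an admissible game can produce a destabilizing metric. We also curve $V$ so that the solution is unique and cannot be recovered by averaging.

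Section 2 collects the tools. Section 3 states the counterexample theorem and its consequences. Section 4 applies them to the two upper-level games used in the experiments of [13], and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** For a closed convex set $S$, the symbols $P_S$, $d(\cdot,S)$ and $N_S$ denote the projection, distance and normal cone. The Fréchet derivative of $F$ is $F'$. A linear map $M$ is *symmetric on* a subspace $Y$ if $\langle My,y'\rangle=\langle My',y\rangle$ for all $y,y'\in Y$. It is *positive semidefinite on* $Y$ if $\langle My,y\rangle\ge0$ for all $y\in Y$; this does not require symmetry.

## 2 Preliminaries

### 2.1 Projected Flow

**Fact 2.1 (See [6, Ch. III]).** Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $\widetilde F$ be Lipschitzian. For each $\zeta\in K$ there is a unique locally absolutely continuous $p:[0,\infty)\to K$ with $p(0)=\zeta$ and
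$$-\dot p(t)-\widetilde F(p(t))\in N_K(p(t))\quad\text{for a.e. }t.\tag{3}$$

We write $\varphi_t(\zeta)=p(t)$. If $v$ is the normal vector in (3), then $s\mapsto\langle v,p(s)\rangle$ is maximal at $t$, so $\langle v,\dot p(t)\rangle=0$. Hence
$$\|\dot p(t)\|\le\beta:=\max_K\|\widetilde F\|\quad\text{for a.e. }t.\tag{4}$$

### 2.2 Generalized Monotonicity and Integrability

A monotone $F$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. An operator is *pseudomonotone* on a set if, for $x,y$ in that set,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$
It is *strictly* pseudomonotone if the last inequality is strict for $x\ne y$.

**Definition 2.2.**

(i) A differentiable $F$ is *integrable* if $F'(x)$ is symmetric on $F(x)^\perp$ whenever $F(x)\ne0$.

(ii) A point $x^\circ$ is an *obstruction point* of $F$ if $F$ is differentiable at $x^\circ$, $F(x^\circ)\ne0$, and $F'(x^\circ)$ is neither symmetric nor positive semidefinite on $F(x^\circ)^\perp$.

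Condition (i) is the Frobenius condition. Positive semidefiniteness on $F(x)^\perp$ is the first-order test for pseudomonotonicity [8]. The same two conditions are familiar in demand theory [11].

**Lemma 2.3.** If $M$ is neither symmetric nor positive semidefinite on $Y$, then the same is true on some two-dimensional subspace of $Y$.

*Proof.* The set $\{b\in Y\mid\langle Mb,b\rangle<0\}$ is nonempty and open in $Y$. It is therefore not contained in the proper subspace $\{b\in Y\mid(M-M^*)b\perp Y\}$. Take $b$ in the first set but not in the second, and $b'\in Y$ with $\langle(M-M^*)b,b'\rangle\ne0$. These two vectors span the required plane. ∎

## 3 Proposed Counterexample and Its Consequences

### 3.1 Reformulation of Primal–Dual Selection as a Flow over the Fixed Point Set

The counterexample does not depend on the formula for $T$, and it tolerates preconditioning. Fix $\vartheta\ge1$ and give $Z$ any inner product whose norm satisfies
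$$\|x\|^2+\|u\|^2\le\|(x,u)\|_Z^2\le\vartheta\bigl(\|x\|^2+\|u\|^2\bigr).\tag{5}$$
Distances, projections, normal cones and adjoints in $Z$ refer to this inner product. Then $\|Q\|\le1$, and $\widetilde F=Q^*FQ$ is $\kappa$-Lipschitzian. Algorithm (1) uses $\vartheta=1$.

**Definition 3.1 (Fejér scheme).** Let the lower-level game be admissible. A *Fejér scheme* is a continuous map $(\lambda,\xi)\mapsto R_\lambda\xi$ from $[0,\bar\lambda]\times Z$ to $Z$, where $\bar\lambda>0$, with the following properties.

(S1) $d(R_0\xi,K)<d(\xi,K)$ for $\xi\notin K$.

(S2) For each bounded subset of $Z$ there is a constant $c$ such that, for all $\xi$ in that subset, $\zeta\in K$ and $\lambda\in[0,\bar\lambda]$,
$$\|R_\lambda\xi-\zeta\|^2\le\|\xi-\zeta\|^2-2\lambda\langle\widetilde F(\xi),\xi-\zeta\rangle+c\lambda\bigl(\lambda+d(\xi,K)\bigr).$$

Its iterates are $\xi_{n+1}=R_{\lambda_{n+1}}\xi_n$, and we put $x_n=Q\xi_n$.

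**Proposition 3.2 (Examples).** The following are Fejér schemes.

(i) $R_\lambda=(\mathrm{Id}-\lambda\widetilde F)T$, for any $\bar\lambda$ and any continuous attracting $T$ with $\operatorname{Fix}T=K$. This includes (1).

(ii) For $\vartheta=1$ and small $\bar\lambda$, Tseng's method [17] with Tikhonov regularization, obtained by replacing $A$ with $A+(\lambda/\gamma)\widetilde F$ in $T_{\rm FBF}$.

*Proof.* See Appendix B. ∎

The next lemma is in the spirit of the differential equation method for stochastic approximation [3]. It needs no error bound for the lower-level game.

**Lemma 3.3 (Tracking).** Fix a Fejér scheme and $\varepsilon_0,\tau>0$. There is $\delta\in(0,\min\{1,\bar\lambda\}]$ such that $d(\xi_0,K)\le\delta$ and $(\lambda_n)\subset[0,\delta]$ imply
$$\|\xi_j-\varphi_{t_j-t_n}(P_K\xi_n)\|\le\varepsilon_0\qquad\text{whenever }j\ge n\text{ and }t_j-t_n\le\tau.$$

*Proof.* See Appendix C. ∎

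### 3.2 A Lower-Level Game for Every Obstruction Point

**Theorem 3.4 (Counterexample).** Let $m\ge4$ and $\vartheta\ge1$, and let $x^\circ$ be an obstruction point of the Lipschitzian operator $F$ in Problem 1.1. There is an admissible lower-level game with the following properties.

(i) The costs $f_i$ are polynomials of degree at most two and sum to zero. Each $f_i$ is affine in $x_i$. Moreover, $C=\mathcal H$, $D$ is compact, and $L$ is invertible with $\|L\|=1$.

(ii) $V^{\rm u}=\{x^\circ\}$.

(iii) For every inner product satisfying (5) and every Fejér scheme, there are $\delta,h_1>0$ and a nonempty open set $\mathcal O\subset Z$ such that $\xi_0\in\mathcal O$ and $(\lambda_n)\subset[0,\delta]$ imply
$$\langle F(x^\circ),x_n-x^\circ\rangle\ge h_1\qquad\text{for all }n.$$

In particular, every convex combination of these iterates has distance at least $h_1/\|F(x^\circ)\|$ from $V^{\rm u}$. Thus $F$ is neither reliable nor reliable in the mean.

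*Proof.* See Appendix D. ∎

**Remark 3.5 (On Theorem 3.4).**

(i) (Stepsizes.) The set $\mathcal O$ does not depend on the stepsizes. Every sequence satisfying (2) is covered after finitely many terms are deleted. An example is $\lambda_n=1/(n+n_0)$ with $n_0$ large.

(ii) (Role of the multiplier.) The construction divides one linear equation in the shared constraint by a large number $k$. This changes neither the costs nor the feasible set, but it multiplies the multiplier by $k$. The solution then repels the flow on the curved part of the boundary of $V$. For the projected flow on $V$ itself, in the metric of $\mathcal H$, the corresponding linearization is stable; see Step 6 of Appendix D.

(iii) (Scope.) The theorem concerns methods satisfying Definition 3.1 on the primal–dual set $K$. It makes no assertion about other methods.

### 3.3 Characterization of Reliable Upper-Level Games

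We first record two sufficient conditions. Their proofs are standard, and the averaging argument goes back to Bruck [7]; compare [12].

**Proposition 3.6.** If $F$ is monotone, it is reliable in the mean. If $F$ is strictly pseudomonotone on $\mathcal H$, it is reliable.

*Proof.* See Appendix E. ∎

**Theorem 3.7 (Converse statements).** Let $m\ge4$, and let $F$ be the Lipschitzian operator in Problem 1.1.

(i) Suppose that $F(x)=Mx+q$, with $M\ne M^*$ and $\operatorname{rank}M\ge3$. Then $F$ is reliable in the mean if and only if it is monotone. If it is not monotone, it is not reliable either.

(ii) Suppose that $F$ is real-analytic and is not a gradient. Then $F+q$ is reliable in the mean for every $q\in\mathcal H$ if and only if $F$ is monotone.

(iii) Suppose that $F$ is real-analytic and is not integrable. If $F$ is reliable in either sense, then it is pseudomonotone on every convex set that contains no zero of $F$.

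*Proof.* See Appendix F. ∎

The shift in (ii) corresponds to adding the linear term $\langle q_i,x_i\rangle$ to each upper-level cost.

## 4 Applications to Rescaled Upper-Level Costs

We now let players multiply their upper-level costs by positive weights. The results of this section are exact, and no numerical experiment is involved. In each case $V^{\rm u}$ is the solution set of the weighted problem.

**Corollary 4.1 (One player can destroy reliability).** Let $m\ge4$ and $F(x)=Mx+q$ with $\operatorname{rank}M\ge3$. Suppose that the block $M_{ij}$ is nonzero for some $j\ne i$. If $\mathfrak f_i$ is multiplied by a sufficiently large $w$, the resulting operator is neither reliable nor reliable in the mean.

*Proof.* The rescaled matrix $M^w$ has the same rank as $M$, and it is symmetric for at most one $w$. Choose $b$, supported on blocks $i$ and $j$, with $\langle M_{ii}b_i+M_{ij}b_j,b_i\rangle<0$. Then $\langle M^wb,b\rangle\to-\infty$ as $w\to\infty$. Apply Theorem 3.7(i). ∎

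### 4.1 Selection via Weighted Cycles

Let all players have the same strategy space $H$. With indices taken modulo $m$, put
$$\mathfrak f_i(x)=\frac{w_i}2\|x_i-x_{i-1}\|^2,\qquad w_i>0.$$
Unit weights give the cycle selection of [13, Sec. 3.3].

**Corollary 4.2.** For $m\ge4$, the following are equivalent for this game:

(a) $F$ is reliable.

(b) $F$ is reliable in the mean.

(c) $w_1=\dots=w_m$.

*Proof.* Under (c), $F$ is paramonotone [13, Prop. 3.14]. Fact 1.2 and Proposition 3.6 then give (a) and (b).

In general $F(x)=Mx$ with $(Mx)_i=w_i(x_i-x_{i-1})$. The rank of $M$ is $(m-1)\dim H\ge3$. The matrix is not symmetric, because $M_{i,i-1}=-w_i\mathrm{Id}$ while $M_{i-1,i}=0$.

Suppose that $w_i\ne w_{i+1}$. Take a unit vector $e\in H$, and set $b_i=(1+t)e$ and $b_j=e$ for $j\ne i$. Then
$$\langle Mb,b\rangle=t(w_i-w_{i+1})+w_it^2,$$
which is negative for $t=(w_{i+1}-w_i)/(2w_i)$. Theorem 3.7(i) excludes (a) and (b). ∎

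Thus an arbitrarily small change in one player's unit of cost makes the cycle selection algorithm fail on some admissible lower-level game.

### 4.2 Selection via Targets and Mutual Distances

The other upper-level game in [13, Sec. 4.2] has targets $y_i\in H$ and costs
$$\mathfrak f_i(x)=\frac12\Bigl(\|x_i-y_i\|^2+\sum_{j\ne i}\|x_i-x_j\|^2\Bigr).$$

**Corollary 4.3.** Let $m\ge4$, and multiply $\mathfrak f_1$ by $w>0$. The resulting operator is reliable in the mean if and only if
$$(m-1)(1+w)^2\le8mw.\tag{6}$$
It is reliable if (6) is strict, and it is not reliable if (6) fails.

*Proof.* Let $M$ be the linear part of the operator, and let $\hat b$ be the mean of $b_2,\dots,b_m$. Then
$$\langle Mb,b\rangle=mw\|b_1\|^2-(m-1)(1+w)\langle b_1,\hat b\rangle+2(m-1)\|\hat b\|^2+(m+1)\sum_{j\ge2}\|b_j-\hat b\|^2.$$
The operator is therefore monotone exactly under (6). If (6) is strict, it is strongly monotone, hence paramonotone. If (6) fails, then $w\ne1$, so $M$ is nonsymmetric. Also, $M$ is invertible, being a row rescaling of the positive definite matrix obtained for $w=1$. Apply Fact 1.2, Proposition 3.6 and Theorem 3.7(i). ∎

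For the six players used in [13], condition (6) reads
$$\frac{19-4\sqrt{21}}5\le w\le\frac{19+4\sqrt{21}}5,$$
or approximately $0.134\le w\le7.466$.

## 5 Conclusions

With at least four players, one obstruction point of the upper-level operator yields a zero-sum lower-level game on which every Fejér scheme fails, even after averaging. The failure holds for small stepsizes, an open set of initial points, and all metrics within a prescribed distortion bound. For affine operators with a nonsymmetric matrix of rank at least three, monotonicity is therefore the exact limit for the averaged method of [13]. Its cycle selection is reliable only for equal weights.

We have not classified nonmonotone integrable operators, which include those of nonconvex potential games, or games with at most three players.

## Appendix A. Known Facts

**Fact A.1.** We use the following textbook results.

(i) If a gradient map is Fréchet differentiable at a point, its derivative there is symmetric.

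(ii) Suppose that finitely many smooth convex inequalities have a strictly feasible point. Then the normal cone of their solution set is generated by the gradients of the active constraints.

(iii) (Lyapunov.) If all eigenvalues of a real matrix $N$ have negative real part, there are an inner product $\langle\cdot,\cdot\rangle_*$ and $c>0$ such that $\langle Nz,z\rangle_*\le-c\|z\|_*^2$ for all $z$.

(iv) (Minty.) Let $V$ be convex and $F$ continuous. If $x\in V$ and $\langle F(y),y-x\rangle\ge0$ for all $y\in V$, then $\langle F(x),y-x\rangle\ge0$ for all $y\in V$.

(v) A real-analytic map on $\mathcal H$ that is not identically zero is nonzero on a dense set.

## Appendix B. Proof of Proposition 3.2

The function $\xi\mapsto\langle\widetilde F(\xi),\xi-\zeta\rangle$ is Lipschitzian on bounded sets, uniformly in $\zeta\in K$. To verify (S2), we may therefore evaluate it at any point $\eta$ with $\|\eta-\xi\|=O(\lambda+d(\xi,K))$ in place of $\xi$. Continuity of the scheme is clear in both cases.

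*Proof of (i).* For $\xi\notin K$ we have $d(T\xi,K)\le\|T\xi-P_K\xi\|<d(\xi,K)$, which is (S1). For any $\xi$, the point $\eta=T\xi$ satisfies $\|\eta-\xi\|\le2d(\xi,K)$ and
$$\|R_\lambda\xi-\zeta\|^2\le\|\xi-\zeta\|^2-2\lambda\langle\widetilde F(\eta),\eta-\zeta\rangle+\lambda^2\|\widetilde F(\eta)\|^2.$$
This gives (S2).

*Proof of (ii).* The operator $A$ is monotone and $(\kappa_G+\|L\|)$-Lipschitzian, and $B$ is maximally monotone [13, App. C]. Choose $\bar\lambda$ so that $c_A:=\gamma(\kappa_G+\|L\|)+\bar\lambda\kappa<1$. Put
$$A_\lambda=A+(\lambda/\gamma)\widetilde F,\qquad\eta=(\mathrm{Id}+\gamma B)^{-1}(\xi-\gamma A_\lambda\xi).$$
Then $R_\lambda\xi=\eta-\gamma(A_\lambda\eta-A_\lambda\xi)$ and $\xi-R_\lambda\xi\in\gamma(A+B)\eta+\lambda\widetilde F(\eta)$. Monotonicity of $A+B$ gives
$$\begin{aligned}\|R_\lambda\xi-\zeta\|^2&=\|\xi-\zeta\|^2-\|\xi-\eta\|^2+\|R_\lambda\xi-\eta\|^2-2\langle\xi-R_\lambda\xi,\eta-\zeta\rangle\\&\le\|\xi-\zeta\|^2-(1-c_A^2)\|\xi-\eta\|^2-2\lambda\langle\widetilde F(\eta),\eta-\zeta\rangle.\end{aligned}$$
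For $\lambda=0$, the map $\xi\mapsto\eta$ is $2$-Lipschitzian and has fixed point set $K$. This yields (S1). Since the resolvent is nonexpansive, it also yields $\|\eta-\xi\|\le3d(\xi,K)+\lambda\|\widetilde F(\xi)\|$ for every $\lambda$. Hence (S2) holds. ∎

## Appendix C. Proof of Lemma 3.3

For $\rho\in(0,1]$, let $K_\rho=\{\xi\mid d(\xi,K)\le\rho\}$. By (S2), $R_0$ fixes every point of $K$. Together with (S1) and compactness, this gives $\max_{\xi\in K_\rho}d(R_0\xi,K)<\rho$. By uniform continuity, there is a positive $\delta\le\min\{\rho,\bar\lambda\}$ such that $R_\lambda(K_\rho)\subset K_\rho$ for $\lambda\le\delta$. With this $\delta$, all iterates lie in $K_\rho$.

Fix $n$. Write $p(t)=\varphi_{t-t_n}(P_K\xi_n)$, $p_j=p(t_j)$ and $r_j=\|\xi_j-p_j\|$. Fix $j\ge n$ and put $\lambda=\lambda_{j+1}$.

The vector $v(t)=-\dot p(t)-\widetilde F(p(t))$ belongs to $N_K(p(t))$ and has norm at most $2\beta$. Thus
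$$\langle v(t),\xi_j-p(t)\rangle\le\langle v(t),\xi_j-P_K\xi_j\rangle\le2\beta\rho.$$
Integrating the derivative of $\|\xi_j-p(t)\|^2$ gives
$$\|\xi_j-p_{j+1}\|^2\le r_j^2+2\int_{t_j}^{t_{j+1}}\langle\widetilde F(p(t)),\xi_j-p(t)\rangle\,dt+4\beta\rho\lambda.$$
Condition (S2), with its constant $c$ for $K_1$, gives
$$r_{j+1}^2\le\|\xi_j-p_{j+1}\|^2-2\lambda\langle\widetilde F(\xi_j),\xi_j-p_{j+1}\rangle+2c\lambda\rho.$$

By (4), replacing $p(t)$ and $p_{j+1}$ with $p_j$ in the two inner products changes these bounds by $O(\lambda^2)$, uniformly for $\xi_j\in K_1$. Since $\lambda\le\rho$, there is a constant $c'$, independent of $\rho$, $n$, $j$ and the run, such that
$$r_{j+1}^2\le r_j^2+2\lambda\langle\widetilde F(p_j)-\widetilde F(\xi_j),\xi_j-p_j\rangle+c'\lambda\rho\le(1+2\kappa\lambda)r_j^2+c'\lambda\rho.$$
As $r_n\le\rho$, it follows that $r_j^2\le e^{2\kappa\tau}(\rho^2+c'\tau\rho)$ whenever $t_j-t_n\le\tau$. Choose $\rho$ so that this bound is at most $\varepsilon_0^2$. ∎

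## Appendix D. Proof of Theorem 3.4

Write $a=F(x^\circ)$ and $M=F'(x^\circ)$.

**Step 1: a plane and a curvature.** By Lemma 2.3, there is a plane $E\subset a^\perp$ on which $M$ is neither symmetric nor positive semidefinite. Diagonalize the symmetric part of $M_E:=P_EM|_E$. This gives an orthonormal basis $e_1,e_2$ of $E$ in which
$$M_E=\begin{pmatrix}-s&-\omega\\\omega&s'\end{pmatrix},\qquad s>0,\quad\omega\ne0.$$
Choose $\varepsilon$ with $0<\varepsilon<\min\{1,\ s/2,\ \omega^2/(3|s'|+2)\}$, and put
$$\Pi=\operatorname{diag}(s-\varepsilon,\ |s'|+1),\qquad\sigma=s'+|s'|+1\ge1.$$
The matrix $\Pi$ is positive definite. For every $t\ge1$,
$$\det(M_E+t\Pi)=\bigl(t(s-\varepsilon)-s\bigr)\bigl(s'+t(|s'|+1)\bigr)+\omega^2>0.\tag{7}$$
Indeed, the second factor is positive. If the first is negative, then it is at least $-\varepsilon$ and $t<2$, so the second is less than $3|s'|+2$.

Since $t^{-1}(M_E+t\Pi)\to\Pi$ as $t\to\infty$, inequality (7) gives a constant $c_0>0$ such that
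$$\|(M_E+t\Pi)z\|\ge c_0\|z\|\qquad(t\ge1,\ z\in E).\tag{8}$$

**Step 2: the equilibrium set.** Let $Y=E\oplus\mathbb Ra$. For $x\in\mathcal H$, define
$$z(x)=P_E(x-x^\circ),\qquad h(x)=\langle a,x-x^\circ\rangle,\qquad g(x)=h(x)-\tfrac12\langle\Pi z(x),z(x)\rangle.$$
Then $\nabla g(x)=a-\Pi z(x)$. For a small $h_0>0$, to be restricted in Steps 3 and 5, let
$$V=\{x\in x^\circ+Y\mid g(x)\ge0,\ h(x)\le h_0\}.$$
Step 4 will realize this set as the equilibrium set of a game. It is a compact convex cap of a solid paraboloid, and it shrinks to $\{x^\circ\}$ as $h_0\to0$.

Let $\Sigma=\{x\in V\mid g(x)=0\}$. Its points have the form
$$\chi(z)=x^\circ+z+\frac{\langle\Pi z,z\rangle}{2\|a\|^2}\,a,\qquad z\in E.$$
By Fact A.1(ii), the set $P_YN_V(x)$ consists of the vectors
$$\mu_1a-\mu_2\nabla g(x),\qquad\mu_1,\mu_2\ge0,\quad\mu_1(h_0-h(x))=\mu_2g(x)=0.\tag{9}$$

**Step 3: uniqueness of the selected point.** Since $h\ge0$ on $V$, we have $x^\circ\in V^{\rm u}$. Conversely, let $x\in V^{\rm u}$ and $z=z(x)$. By (9),
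$$P_YF(x)+\mu_1a-\mu_2(a-\Pi z)=0.$$
The component along $a$ gives $\mu_2\ge1-\kappa\|x-x^\circ\|/\|a\|$. This is positive for small $h_0$, so $x=\chi(z)$.

The component in $E$ gives $P_EF(\chi(z))+\mu_2\Pi z=0$. Differentiability at $x^\circ$ gives $P_EF(\chi(z))=M_Ez+o(\|z\|)$. Put $t=\max\{\mu_2,1\}$. Then $0\le t-\mu_2=O(\|z\|)$, so
$$(M_E+t\Pi)z=o(\|z\|).$$
The bounds on these remainders do not depend on $h_0$. For small $h_0$, inequality (8) forces $z=0$. Hence $V^{\rm u}=\{x^\circ\}$.

**Step 4: the lower-level game.** Take an orthonormal basis of $\mathcal H$ made of bases of the spaces $\mathcal H_i$. By Fact A.1(i), the diagonal blocks of $M-M^*$ vanish. On the other hand,
$$\langle(M-M^*)e_1,e_2\rangle=2\omega\ne0.$$
Consequently, the matrix with columns $e_1,e_2$ has a nonzero $2\times2$ minor whose two coordinates belong to different players. Add one coordinate from each of two further players; this is where $m\ge4$ is used. Let $\Lambda$ be the span of the four corresponding basis vectors.

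Since $\dim Y=3$, there is a unit vector $\nu\in\Lambda\cap Y^\perp$. The nonzero minor gives $\ell\in\Lambda$ with
$$\langle\ell,e_1\rangle=0,\qquad\langle\ell,e_2\rangle=1.$$
Define
$$G(x)=\langle\ell,x-x^\circ\rangle\nu-\langle\nu,x-x^\circ\rangle\ell,\qquad f_i(x)=\langle G_i(x),x_i-x_i^\circ\rangle.$$
The linear part of $G$ is skew-symmetric. Thus $G$ is monotone and Lipschitzian, and $\sum_if_i=0$. Each player owns at most one of the four coordinates, so the blocks $\nu_i$ and $\ell_i$ are linearly dependent. It follows that $G_i$ does not depend on $x_i$. Hence $f_i$ is affine in $x_i$, and $\nabla_if_i=G_i$.

Fix $k\ge\sqrt{\vartheta\sigma/\varepsilon}>1$, and set
$$C=\mathcal G=\mathcal H,\qquad Lx=x-(1-k^{-1})\langle\nu,x\rangle\nu,\qquad D=L(V).$$
The map $L$ is self-adjoint and invertible, with $\|L\|=1$. The feasible set is $V$, and the required normal cone identity holds because $L$ is invertible.

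For $x\in V$, the vector $G(x)=\langle\ell,x-x^\circ\rangle\nu$ is orthogonal to $Y$. Every point of $V$ is therefore a v-GNE. Its unique multiplier solves $G(x)+Lu=0$, so
$$K=\Xi(V),\qquad\Xi(x)=\bigl(x,\,-k\langle\ell,x-x^\circ\rangle\nu\bigr).$$
This set is nonempty and bounded. The game is admissible, and (i) and (ii) hold.

**Step 5: the flow reaches $\Sigma$ and stays there.** Fix an inner product satisfying (5). Let $\Xi_0$ be the linear part of $\Xi$. Define the self-adjoint map $\Theta:Y\to Y$ by $\langle\Theta y,y'\rangle=\langle\Xi_0y,\Xi_0y'\rangle_Z$. Then
$$\|y\|^2+k^2\langle\ell,y\rangle^2\le\langle\Theta y,y\rangle\le\vartheta\bigl(\|y\|^2+k^2\langle\ell,y\rangle^2\bigr).\tag{10}$$
Write a solution of (3) as $p(t)=\Xi(x(t))$. The inclusion says that $\langle\Theta\dot x+F(x),y-x\rangle\ge0$ for all $y\in V$. Thus, for a.e. $t$,
$$\Theta\dot x=-P_YF(x)-\mu_1a+\mu_2\nabla g(x),\tag{11}$$
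with $\mu_1,\mu_2$ as in (9).

The vector $y_0=a-\langle\ell,a\rangle e_2\in Y$ is orthogonal to $\ell$. By the Cauchy–Schwarz inequality and (10),
$$\langle a,\Theta^{-1}a\rangle\ge\frac{\langle a,y_0\rangle^2}{\langle\Theta y_0,y_0\rangle}\ge\frac{\|a\|^4}{\vartheta\|y_0\|^2}=:2c_1,\qquad\|\Theta^{-1}\|\le1.$$
As $h_0\to0$, both $\nabla g$ and $P_YF$ tend to $a$ uniformly on $V$. We may therefore fix $h_0$, independently of $k$ and of the inner product, so that
$$\langle\nabla g,\Theta^{-1}P_YF\rangle\ge c_1,\qquad\langle\nabla g,\Theta^{-1}a\rangle\ge c_1\qquad\text{on }V.$$
Where $g(x(t))>0$, we have $\mu_2=0$, and (11) gives $\frac d{dt}g(x(t))\le-c_1$. Hence
$$0\le g(x(t))\le\max\{g(x(0))-c_1t,\,0\}.\tag{12}$$

**Step 6: the solution repels the flow on $\Sigma$.** Consider a trajectory $x(t)=\chi(z(t))$ in $\Sigma$, at times when $h(x(t))<h_0$. Then $\mu_1=0$. Also $\chi'(z)^*\nabla g(\chi(z))=0$, because $g\circ\chi=0$. Applying $\chi'(z)^*$ to (11) gives
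$$\chi'(z)^*\Theta\chi'(z)\,\dot z=-P_EF(\chi(z))-\frac{\langle a,F(\chi(z))\rangle}{\|a\|^2}\Pi z.$$
With $\Theta_E=P_E\Theta|_E$, this becomes
$$\dot z=-Nz+o(\|z\|),\qquad N=\Theta_E^{-1}(M_E+\Pi)=\Theta_E^{-1}\begin{pmatrix}-\varepsilon&-\omega\\\omega&\sigma\end{pmatrix}.\tag{13}$$

By (7), $\det N>0$. By (10), $\Theta_E$ lies between $\operatorname{diag}(1,1+k^2)$ and $\vartheta\operatorname{diag}(1,1+k^2)$ in the semidefinite order. Since $\Theta_E^{-1}$ is symmetric,
$$\operatorname{tr}N=-\varepsilon(\Theta_E^{-1})_{11}+\sigma(\Theta_E^{-1})_{22}\le-\frac\varepsilon\vartheta+\frac\sigma{1+k^2}<0.$$
Both eigenvalues of $N$ therefore have negative real part. (With the identity in place of $\Theta_E$, the trace would be $\sigma-\varepsilon>0$ and the linearization would be stable. This proves the last assertion of Remark 3.5(ii).)

By Fact A.1(iii) and (13), there are a Euclidean norm $\|\cdot\|_*$ on $E$ and $c_2,\rho>0$ with the following properties:

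- $h(\chi(z))<h_0$ whenever $\|z\|_*\le3\rho$.
- Along trajectories in $\Sigma$, we have $\frac d{dt}\|z\|_*\ge c_2\|z\|_*$ at almost every time with $0<\|z\|_*\le3\rho$.

Every trajectory in $\Sigma$ thus satisfies
$$\|z(t)\|_*\ge\min\{e^{c_2t}\|z(0)\|_*,\,3\rho\}.\tag{14}$$

**Step 7: a trapping region.** By (4), choose $g_0>0$ so small that $z(x(t))$ moves by less than $\rho$, in the norm $\|\cdot\|_*$, during any time interval of length $g_0/c_1$. Put
$$U=\{x\in V\mid\|z(x)\|_*>2\rho,\ g(x)<g_0\},\qquad\Gamma=\{x\in\Sigma\mid\|z(x)\|_*\ge3\rho\}.$$
The set $U$ is relatively open in $V$, and $\Gamma$ is a nonempty compact subset of $U$.

By (12) and (14), a trajectory starting in $U$ has $\|z\|_*\ge\rho$ at all times. It lies in $\Gamma$ at all times
$$t\ge\tau:=g_0/c_1+(\log3)/c_2.$$
Since $g\ge0$ on $V$, it also satisfies $h\ge2h_1$ at all times, where
$$h_1=\tfrac14\min_{\|z\|_*=\rho}\langle\Pi z,z\rangle>0.$$

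**Step 8: the iterates are trapped.** Choose $\varepsilon_0\in(0,h_1/\|a\|]$ so that every point of $K$ within distance $\varepsilon_0$ of $\Xi(\Gamma)$ belongs to $\Xi(U)$. Take $\delta\le1$ from Lemma 3.3, with accuracy $\varepsilon_0$ and horizon $\tau+1$. The set
$$\mathcal O=\{\xi\in Z\mid d(\xi,K)<\delta,\ QP_K\xi\in U\}$$
is nonempty and open. Let $\xi_0\in\mathcal O$ and $(\lambda_n)\subset[0,\delta]$.

Suppose that $QP_K\xi_n\in U$, as is the case for $n=0$. Lemma 3.3 and Step 7 give
$$h(x_j)\ge2h_1-\|a\|\varepsilon_0\ge h_1\qquad(j\ge n,\ t_j-t_n\le\tau+1).$$
If $t_j-t_n<\tau$ for all $j$, this covers every remaining index. Otherwise, let $j$ be the first index with $t_j-t_n\ge\tau$. Then $t_j-t_n\le\tau+1$, and $\xi_j$ is within $\varepsilon_0$ of a point of $\Xi(\Gamma)$. The same holds for $P_K\xi_j$, since $P_K$ is nonexpansive and fixes that point. Hence $QP_K\xi_j\in U$, and the argument restarts at $j>n$. Induction proves (iii). ∎

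## Appendix E. Proof of Proposition 3.6

Let $\beta'$ bound $\|\widetilde F\|$ on $\overline B(0;r)$. The iterates of (1) lie in a compact set. Put $d_n=d(\xi_n,K)$.

Fix $\rho>0$. By (S1) and compactness, there is $c>0$ such that $d(T\xi_n,K)\le d_n-c$ whenever $d_n\ge\rho$. Once $\beta'\lambda_{n+1}\le\min\{\rho,c/2\}$, we have
$$d_{n+1}\le\max\{d_n-c/2,\,2\rho\}.$$
Thus $d_n\to0$. Condition (S2) now gives, uniformly in $\zeta\in K$,
$$\|\xi_{n+1}-\zeta\|^2\le\|\xi_n-\zeta\|^2-2\lambda_{n+1}\bigl(\langle F(x_n),x_n-Q\zeta\rangle-o(1)\bigr).\tag{15}$$

Suppose that $F$ is monotone. Fix $y\in V$ and $\zeta\in K$ with $Q\zeta=y$. Sum (15), use monotonicity, and divide by $t_n$. This gives $\limsup_n\langle F(y),\bar x_n-y\rangle\le0$. Every cluster point of the bounded sequence $(\bar x_n)$ lies in $V$, because $V$ is convex and $d(x_n,V)\to0$. By Fact A.1(iv), it lies in $V^{\rm u}$.

Suppose instead that $F$ is strictly pseudomonotone. Since $V$ is compact and convex, there is a point $x^*\in V^{\rm u}$. Put $\Omega=K\cap Q^{-1}(x^*)$ and $r_n=d(\xi_n,\Omega)$. The continuous function $\xi\mapsto\langle F(Q\xi),Q\xi-x^*\rangle$ is positive on $K\setminus\Omega$.

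Apply (15) with $\zeta=P_\Omega\xi_n$. For each $\rho>0$, compactness and $d_n\to0$ give $c>0$ such that $r_{n+1}^2\le r_n^2-c\lambda_{n+1}$ for all large $n$ with $r_n\ge\rho$. In every case, $r_{n+1}^2\le r_n^2+O(\lambda_{n+1})$. By (2), $\limsup_nr_n\le\rho$. Hence $x_n\to x^*$. ∎

## Appendix F. Proof of Theorem 3.7

Proposition 3.6 gives the sufficiency assertions. For necessity, we use Theorem 3.4 and the following observation.

Let $F$ be real-analytic, and put $J(x)=F'(x)-F'(x)^*$. Consider the alternating trilinear form
$$\Phi_x(b_1,b_2,b_3)=\sum_{\rm cyclic}\langle F(x),b_1\rangle\langle J(x)b_2,b_3\rangle.$$
It vanishes on triples from $F(x)^\perp$. For $b_2,b_3\perp F(x)$, we have $\Phi_x(F(x),b_2,b_3)=\|F(x)\|^2\langle J(x)b_2,b_3\rangle$. Thus $\Phi_x\ne0$ exactly when $F(x)\ne0$ and $F'(x)$ is not symmetric on $F(x)^\perp$. If $F$ is not integrable, these points are dense by Fact A.1(v).

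The set
$$W=\{x\mid F(x)\ne0,\ F'(x)\text{ is not positive semidefinite on }F(x)^\perp\}$$
is open. To see this, take a vector on which the quadratic form is negative and project it onto the nearby hyperplanes. We conclude:
$$\text{if }F\text{ is not integrable and }W\ne\varnothing,\text{ then }F\text{ has an obstruction point.}\tag{16}$$

*Proof of (i).* Here $J=M-M^*\ne0$. Choose $b,b'$ with $\langle Jb,b'\rangle\ne0$. If $\Phi_x=0$, then
$$\langle Jb,b'\rangle F(x)=\langle F(x),b'\rangle Jb-\langle F(x),b\rangle Jb'.$$
This cannot hold for all $x$, since $\operatorname{rank}M\ge3$. So $F$ is not integrable.

If $F$ is not monotone, choose $v$ with $\langle Mv,v\rangle<0$. Then $M^*v\ne0$, so $\{x\mid\langle F(x),v\rangle=0\}$ is an affine hyperplane. By the rank assumption, $F$ does not vanish identically on it. Thus $W\ne\varnothing$. Apply (16) and Theorem 3.4.

*Proof of (ii).* Since $F$ is not a gradient, $J$ is not identically zero, and hence it is nonzero on a dense set. If $F$ is not monotone, then $F'$ fails to be positive semidefinite on a nonempty open set. Choose $x^\circ$ in both sets, and take a plane $E$ for $F'(x^\circ)$ from Lemma 2.3. Since $\dim\mathcal H\ge4$, there is $q$ such that $F(x^\circ)+q$ is nonzero and orthogonal to $E$. Then $x^\circ$ is an obstruction point of $F+q$, and Theorem 3.4 applies.

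*Proof of (iii).* Theorem 3.4 and (16) give $W=\varnothing$. The passage from this condition to pseudomonotonicity is known [8]; we include the short argument.

Suppose that $F$ has no zero on the segment $x_t=x+tb$, $0\le t\le1$. Put
$$\phi(t)=\langle F(x_t),b\rangle,\qquad b_t=b-\frac{\phi(t)}{\|F(x_t)\|^2}F(x_t).$$
Then $b_t\perp F(x_t)$. For a constant $c$ depending on the segment,
$$\phi'(t)=\langle F'(x_t)b,b\rangle\ge\langle F'(x_t)b_t,b_t\rangle-c|\phi(t)|\ge-c|\phi(t)|.$$
So $e^{-ct}\phi(t)$ is nondecreasing on every interval where $\phi<0$. Therefore $\phi(0)\ge0$ implies $\phi(1)\ge0$. ∎

## References

1. Arrow, K.J., McManus, M.: A note on dynamic stability. Econometrica 26, 448–454 (1958)
2. Bemporad, A., Tatarenko, T.: On solving monotone linear-quadratic generalized Nash equilibrium problems via quadratic programming. arXiv:2608.07336
3. Benaïm, M.: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, pp. 1–68. Springer (1999)
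4. Benenati, E., Ananduta, W., Grammatico, S.: Optimal selection and tracking of generalized Nash equilibria in monotone games. IEEE Trans. Autom. Control 68, 7644–7659 (2023)
5. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
6. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
7. Bruck, R.E.: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J. Math. Anal. Appl. 61, 159–164 (1977)
8. Crouzeix, J.-P., Ferland, J.A.: Criteria for differentiable generalized monotone maps. Math. Program. 75, 399–406 (1996)
9. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
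10. Holding, T., Lestas, I.: Stability and instability in saddle point dynamics, Part II: The subgradient method. arXiv:1707.07351
11. Kihlstrom, R., Mas-Colell, A., Sonnenschein, H.: The demand theory of the weak axiom of revealed preference. Econometrica 44, 971–978 (1976)
12. Lampariello, L., Priori, G., Sagratella, S.: On the solution of monotone nested variational inequalities. arXiv:2105.13463
13. Matsuo, S., Kume, K., Yamada, I.: Hierarchical variational inequality problem for noncooperative game-theoretic selection of generalized Nash equilibrium. arXiv:2504.03208
14. Nash, J.: Non-cooperative games. Ann. of Math. 54, 286–295 (1951)
15. Ostrowski, A., Schneider, H.: Some theorems on the inertia of general matrices. J. Math. Anal. Appl. 4, 72–84 (1962)
16. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave N-person games. Econometrica 33, 520–534 (1965)
17. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431–446 (2000)
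18. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. 25, 619–655 (2004)
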